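# A Tight Diffusion Barrier on the Convergence Rate of DARTS Cells

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Xiong, Socher and Hoi explain the preference of differentiable architecture search (DARTS) for skip connections and shallow cells through an architecture-dependent convergence guarantee. How fast the best cell can converge has remained open. We answer this question for their wide convolutional model, in the worst case over data and up to polynomial factors. With softplus activation, $p$ pixels, kernel size $k$ and $h$ nodes, the optimal number of gradient steps is
$$\exp\Big((1+o(1))\frac{3p^2}{4(k^2-1)h}\Big)\qquad (p\ll h\ll p^2/\log p).$$
A single dataset of four images gives the lower bound for all cells. A chain of convolutions without skip connections attains it on all separated datasets of polynomial size. Polynomial training time therefore needs $\Theta(p^2/\log p)$ nodes, although $O(p)$ nodes already see the whole image. The sigmoid behaves differently. We construct a cell with $O(p)$ nodes and constant condition number, and we show that sigmoid cells without skip connections need exponentially many nodes or steps.

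## 1 Introduction

DARTS [2] designs a network by attaching continuous weights to the candidate operations on every edge of a cell. It often returns shallow cells full of skip connections. Zhou et al. [1] attribute this to optimization speed. For wide cells made of zero operations, skip connections and convolutions, their Theorem 1 states a linear convergence rate on any non-parallel data. The rate is a pairwise data factor times an architecture factor that grows with the skip weights. Their Theorem 4 gives a better rate when the cell is cut into two shallow branches. To counter these effects, they add a regularizer that rewards a path of convolutions through all nodes.

These results compare guarantees, which need not be ordered like the true rates. They also do not say how much any architecture could achieve. In particular, their architecture factor involves neither the image size nor the kernel size, although only convolutions move information between pixels.

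**Contributions.** We determine the best worst-case rate in the search space analyzed in [1], for softplus and sigmoid, the two activations named there.

Our first contribution is a lower bound for softplus. If a cell has at most $D$ convolutions on any path, it needs $\exp(\Omega(p^2/D))/O(D)$ steps to fit the XOR of the two end pixels. The bound does not depend on the number of nodes, the skip connections or the gate values. Its exponent is half of the large-deviation exponent of a random walk.

Our second contribution is a matching upper bound. Up to polynomial factors, the XOR is the hardest dataset and the plain chain is the fastest cell. So the path rewarded by the regularizer of [1] is itself optimal for worst-case speed. Cutting it into two branches essentially squares the training time.

Our third contribution is to show that sigmoid cells escape the barrier, and that they need skip connections to do so. The table summarizes the results for polynomially many, polynomially separated images and a fixed kernel size $3\le k\le55$.

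| Activation | Nodes for polynomial training time, skip connections allowed | Without skip connections |
|---|---|---|
| softplus | $\Theta(p^2/\log p)$ | $\Theta(p^2/\log p)$ |
| sigmoid | $\Theta(p)$ | at least $e^{\Omega(p)}$ |

## 2 Related Work

Shu et al. [3] linked the selection of shallow cells to their faster convergence. After [1], Chen et al. [4] bounded the least kernel eigenvalue of fully connected networks on acyclic graphs through $2\times2$ submatrices. Zhu et al. [5] bounded it for fully connected networks with searched activations and skip connections. These analyses have no spatial structure. The obstruction found here involves four samples and cannot be detected from pairs.

Closest to our work is the literature on locality. Luo et al. [6] showed that input gradients of a deep convolutional stack have a Gaussian profile of width $O(\sqrt D)$, treating ReLU under an independence assumption. The random-walk picture is theirs. Geifman et al. [7] and Barzilai et al. [8] bounded the eigenvalues of plain and residual convolutional kernels in terms of frequency and path counts, with depth-dependent constants. The latter work also found that residual kernels are more local and have more favorable bounds on the condition number. Cagnetta et al. [9] treated non-overlapping filters. To our knowledge, no earlier work gives a range-dependent lower bound valid for all cells, its exact exponent, or a matching guarantee for arbitrary data.

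We also use several known ideas. Limited receptive fields obstruct global predicates [10]. Sigmoidal networks become chaotic at large gain [11, 12]. Decorrelation improves conditioning [13], and Hadamard powers bound least eigenvalues [14].

## 3 A Lower Bound for All Cells

We first fix the model and its convergence rate, and then state the barrier.

### 3.1 Formulation

An image is a matrix $X\in\mathbb R^{\bar m\times p}$ with columns indexed by $J=\{-R,\dots,R\}$, where $p=2R+1\ge5$. The kernel size $k=2r+1\ge3$ is fixed. The linear map $\Phi$ replaces column $j$ by the stacked columns $j-r,\dots,j+r$, with zero padding. Set $X^{(-1)}=X$. A cell with $h$ nodes and $m$ channels computes
$$X^{(l)}=\sum_{0\le s<l}a_{sl}X^{(s)}+\sum_{-1\le s<l}\frac{b_{sl}}{\sqrt m}\,\sigma\big(W^{(l)}_s\Phi(X^{(s)})\big),\qquad u=\sum_{l=0}^{h-1}\langle U_l,X^{(l)}\rangle. \tag{1}$$
The gates satisfy $a_{sl},b_{sl}\in[0,1]$ and $b_{-1,0}=1$. This covers the softmax weights, the independent gates and the two-branch cell of [1]. A cell is *discrete* if every edge carries one operation with gate one, and *skip-free* if all $a_{sl}=0$. Its *convolutional depth* $D\le h$ is the largest number of convolutions on a path of operations with positive gates.

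The entries of all $W^{(l)}_s$ and $U_l$ start as independent standard Gaussians. They are trained by gradient descent on $F=\|\mathbf u-\mathbf y\|^2/(2n)$ with step sizes $\eta_t\ge0$. The activation is the softplus $\log(1+e^z)$ or the sigmoid $1/(1+e^{-z})$. Positive constants $c,C$ depend only on $k$ and may change from line to line.

Let $\mathcal D(n,\delta)$ be the class of datasets with at most $n$ images, of Frobenius norm one and pairwise distance at least $\delta\in(0,2]$. The next lemma is the usual reduction to the tangent kernel [15–17].

**Lemma 1.** *Fix the cell, the data and the labels, and let $m\to\infty$. The Gram matrix of the gradients of the predictions at initialization converges in probability to a deterministic matrix $\Theta$. If $\sum_{t<N}\eta_t$ stays bounded, then in probability*
$$\mathbf u(N)-\mathbf y-\prod_{t<N}\Big(\mathrm{Id}-\frac{\eta_t}{n}\Theta\Big)(\mathbf u(0)-\mathbf y)\to0 .$$

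Appendix E contains a proof. Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the condition number of $\Theta$. A step is *stable* if $\eta_t\le2n/\lambda_{\max}$; a larger step amplifies the top component of the residual. The steps in [1] vanish as $m\to\infty$, so they are stable.

In the limit, the step $n/\lambda_{\max}$ reduces the loss by a factor $\varepsilon$ within $\lceil\kappa\log(1/\varepsilon)\rceil$ iterations. Conversely, any stable schedule needs $\Omega(\kappa)$ iterations to halve the bottom component. So $\kappa$ is the training time after the learning rate has been tuned to the cell.

### 3.2 Analysis Results

Define
$$M(\theta)=\frac1k\sum_{|o|\le r}e^{\theta o},\qquad \Lambda(D)=\frac12\sup_{\theta\ge0}\big(\theta R-D\log M(\theta)\big).$$
Thus $2\Lambda(D)$ is the Cramér exponent for a walk with uniform increments in $\{-r,\dots,r\}$ to travel distance $R$ in $D$ steps. The function $\Lambda$ is nonincreasing. The increments have variance $(k^2-1)/12$, so
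$$\Lambda(D)=\frac{3R^2}{(k^2-1)D}\Big(1+O\big(R^2/D^2\big)\Big)\qquad(D\ge2R). \tag{2}$$
The *XOR dataset* consists of the four one-channel images
$$X^{s_1s_2}=p^{-1/2}(s_1,1,\dots,1,s_2),\qquad y=s_1s_2,\qquad s_1,s_2\in\{\pm1\}.$$
They are normalized and non-parallel, as [1] requires, and they form a dataset in $\mathcal D(4,2/\sqrt p)$.

**Theorem 1.** *Consider the XOR dataset and any cell of convolutional depth $D$.*

1. *If $rD<R$, then $F\ge1/2$ for every activation, width and choice of weights.*
2. *For softplus, $\mathbf y$ is an eigenvector of $\Theta$, and its eigenvalue satisfies*
$$\lambda_{\rm xor}\le6(D+1)\,e^{-\Lambda(D)}\lambda_{\max}.$$
*Consequently, after any fixed number $N\le e^{\Lambda(D)}/(24(D+1))$ of stable steps, $F\ge1/9$ with probability at least $1/2-o(1)$ as $m\to\infty$.*

The proof is in Appendix C. Part 1 is elementary. It shows that the positive rate in [1, Theorem 1] needs a further hypothesis on the data or the receptive field. Part 2 shows that covering the image with the receptive field is far from enough. If $D$ is any constant multiple of $p$, the training time is still exponential in $p$.

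The reason is that softplus never increases the relative size of a perturbation. Skip connections amplify the signal together with the perturbation, and convolutions average the relative perturbation over neighboring pixels. It therefore spreads no faster than a random walk. Every position is at distance at least $R$ from one end of the image, so it barely registers that end. The factor $1/2$ in $\Lambda$ appears because the kernel of $\sigma'$ responds to the square root of a small loss of correlation.

## 4 Cells with Optimal Convergence

We now construct cells that meet the lower bounds, first for softplus and then for the sigmoid.

### 4.1 The Convolutional Path Is Optimal for Softplus

The *chain* on $D$ nodes has $b_{l-1,l}=1$ and all other gates zero.

**Theorem 2.** *There is $C_0=C_0(k)$ with the following property. Suppose $C_0p\le D\le p^2/(C_0\log p)$ and $n/\delta\le e^p$. On every dataset in $\mathcal D(n,\delta)$, the softplus chain on $D$ nodes has*
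$$\kappa\le C\,n^2D^5\delta^{-1}e^{\Lambda(D)}.$$

The proof is in Appendix D.1. Let $\kappa^*(h)$ be the infimum, over cells with $h$ nodes, of the supremum of $\kappa$ over $\mathcal D(n,\delta)$.

**Corollary 1.** *Let $p$ be large, $n\ge4$, $\delta\le2/\sqrt p$, $n/\delta\le e^p$ and $h\ge C_0p$. For softplus,*
$$\log\kappa^*(h)=\Lambda(h)+O\big(\log(nh/\delta)\big).$$

*Proof.* Theorem 1 gives the lower bound, since $D\le h$ and $\Lambda$ is nonincreasing. For the upper bound, take a chain on $\min\{h,\lfloor p^2/(C_0\log p)\rfloor\}$ nodes and leave the other nodes at zero. If the minimum is not $h$, the exponent in Theorem 2 is $O(\log p)$ by (2). ∎

Take $n$ and $1/\delta$ polynomial in $p$. Theorems 1 and 2 with (2) give the first row of the table. In the range $p\ll h\ll p^2/\log p$, they give the formula in the abstract and three further consequences.

- Skip connections improve on the worst-case training time of the chain by at most a polynomial factor.
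- Every cell with the optimal exponent has a path of $(1-o(1))h$ convolutions.
- Cut the chain $\mathsf A$ in the middle and feed its second half from the input. This gives the cell $\mathsf B$ of [1, Theorem 4]. On the XOR dataset, $\kappa_{\mathsf B}\ge\kappa_{\mathsf A}^{2-o(1)}$. So the advantage of $\mathsf B$ in that guarantee does not carry over to the true rates.

### 4.2 Skip Connections Break the Barrier for the Sigmoid

A sigmoid can enlarge relative perturbations when its input is large, and skip connections can make the input large. Alternating the two lets a perturbation cross the image at constant speed.

**Theorem 3.** *Let $\sigma$ be the sigmoid.*

1. *There is a discrete cell with at most $C(p+\log(2n/\delta))$ nodes, each of in-degree at most two, that has $\kappa\le C$ on every dataset in $\mathcal D(n,\delta)$.*
2. *If $k\le55$, every skip-free cell with $h$ nodes has $\kappa\ge c\,h^{-4}e^{cp}$ on the XOR dataset.*

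The proofs are in Appendices D.2 and D.3. The cell in part 1 respects the two-input rule that DARTS uses for pruning. Its linear dependence on $p$ is optimal by Theorem 1(1). Both activations satisfy Assumption 1 of [1], so that assumption cannot decide whether skip connections help.

## 5 Conclusion

We determined the best worst-case convergence rate of the cells analyzed in [1]. For softplus it is set by diffusion and attained by the longest convolutional path. For the sigmoid, skip connections give a constant rate with the optimal order of nodes in $p$. The results concern fixed gates, one-dimensional images and stride one. Apart from Theorem 1(1), they concern the limit of large width. They do not cover pooling, normalization or feature learning, and they do not predict which cell the search algorithm returns.

## Broader Impacts

This work is theoretical. It suggests that tasks with long-range dependencies are worth including when architectures are ranked by training speed.

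## A Structure of the Appendix

Appendix B defines the kernels and states three auxiliary lemmas. Appendix C proves Theorem 1, and Appendix D proves Theorems 2 and 3. Appendix E proves all four lemmas.

## B Notation and Preliminaries

### B.1 Notation

Let $Y_e=m^{-1/2}\sigma(W_e\Phi(X^{(s(e))}))$ be the output of the convolution $e$, which leaves node $s(e)$. Expanding the skip connections in (1) gives $X^{(l)}=\sum_eA_{le}Y_e$ with $A_{le}\ge0$. Put $w_{ls}=\sum_{e:s(e)=s}A_{le}^2$.

Let $d(l)$ be the largest number of convolutions on a path of positive gates ending at $l$, so $d(-1)=0$. If $w_{ls}>0$, then $s<l$ and $d(s)+1\le d(l)$.

Write $\mathcal N_j=\{i\in J:|i-j|\le r\}$ and $(Sf)_j=\sum_{i\in\mathcal N_j}f_i$. The following kernels are functions of two images $X,X'$. Start from $K_{-1,j}=T_{-1,j}=\langle X_{:,j},X'_{:,j}\rangle$. Let $Z_{s,j},Z'_{s,j}$ be the values at $X,X'$ of a centered Gaussian process with covariance $Q_{s,j}=(SK_s)_j$. Define
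$$\begin{aligned}
K_{l,j}&=\sum_sw_{ls}\,\mathbb E[\sigma(Z_{s,j})\sigma(Z'_{s,j})]+\sum_{e\ne e'}A_{le}A_{le'}\,\mathbb E\sigma(Z_{s(e),j})\,\mathbb E\sigma(Z'_{s(e'),j}),\\
\dot Q_{s,j}&=\mathbb E[\sigma'(Z_{s,j})\sigma'(Z'_{s,j})],\\
T_{l,j}&=K_{l,j}+\sum_sw_{ls}\,\dot Q_{s,j}\,(ST_s)_j,\qquad\qquad \Theta=\sum_{l\ge0}\sum_{j\in J}T_{l,j}.
\end{aligned}\tag{3}$$
Appendix E shows that this is the $\Theta$ of Lemma 1. All these kernels are positive semidefinite. We often omit the pixel index.

The *gap* of a kernel $f$ is $g(f)=\sqrt{f(X,X)f(X',X')}-f(X,X')\ge0$. Cauchy–Schwarz gives $g(f_1+f_2)\ge g(f_1)+g(f_2)$, and hence $g(Q_s)\ge S\,g(K_s)$.

We use Price's identity [18]. For a centered Gaussian pair with fixed variances and a smooth $f$ with bounded derivative, the derivative of $\mathbb E[f(Z)f(Z')]$ in the covariance is $\mathbb E[f'(Z)f'(Z')]$.

### B.2 Auxiliary Lemmas

Lemmas 2 and 3 hold for both activations.

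**Lemma 2.** *If $X,X'$ have norm one and distance at least $\delta$, then $g(K_{0,j_*})\ge c\delta^2/p$ for some pixel $j_*$.*

**Lemma 3.** *Fix variances $q,q'>0$, and let $\mathbb E_x$ refer to the centered Gaussian pair with covariance $\sqrt{qq'}-x$. If the covariance of $(Z,Z')$ has gap at least $g_0$, then the kernel $\mathbb E[\sigma(Z)\sigma(Z')]$ has gap at least $\int_0^{g_0}\mathbb E_x[\sigma'(Z)\sigma'(Z')]\,dx$.*

**Lemma 4.** *If $C_0$ is large enough and $C_0p\le D\le p^2/(C_0\log p)$, then for all $j\in J$,*
$$k^{-(D-1)}(S^{D-1})_{0j}\ge cD^{-2}e^{-2\Lambda(D)}.$$

## C Proofs of Results in Sec. 3

We prove Theorem 1. If $rD<R$, no column of any node depends on both end pixels. So $u$ is a function of $s_1$ plus a function of $s_2$. Then $\langle\mathbf u,\mathbf y\rangle=0$ and $F\ge\|\mathbf y\|^2/8=1/2$. This proves part 1. Part 2 takes five steps.

**Step 1. Reduction to one end pixel.** This step holds for both activations. For a kernel $f$ in (3), write
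$$f^\circ=f(X^{++},X^{++}),\qquad \Delta f=f^\circ-f(X^{++},X^{+-}).$$
The value $f(X^{s_1s_2},X^{s_1's_2'})$ depends only on $(s_1s_1',s_2s_2')$. Hence all diagonal entries equal $f^\circ$, and $0\le\Delta f\le2f^\circ$. The characters $1,s_1,s_2,s_1s_2$ are eigenvectors.

The eigenvalues of $s_2$ and $s_1s_2$ are nonnegative and add up to $2\Delta f$. We use this for $T_{l,j}$ with $j\le0$, and its mirror image for $j>0$. Therefore
$$\lambda_{\rm xor}\le2\sum_{l\ge0}\sum_{j\in J}\Delta T_{l,-|j|},\qquad\lambda_{\max}\ge\Theta^\circ=\sum_{l\ge0}\sum_{j\in J}T^\circ_{l,-|j|}. \tag{4}$$

**Step 2. Inequalities for softplus.** Let $Z,Z'$ be jointly centered Gaussian with common variance $q$ and correlation $\cos\vartheta$, where $\vartheta\in[0,\pi]$. Since $\sigma(z)\ge\max(z,0)$ and $\sigma'(z)=\frac12+\frac12\tanh(z/2)$,
$$\mathbb E\sigma(Z)^2\ge\frac q2,\qquad\mathbb E\sigma'(Z)^2=\frac14+\frac14\mathbb E\tanh^2(Z/2)\in\Big[\frac14,\frac12\Big]. \tag{5}$$
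The differences $\sigma(Z)-\sigma(Z')$ and $\sigma(-Z')-\sigma(-Z)$ have the same sign and the same second moment. Their sum is $Z-Z'$. Hence
$$\mathbb E(\sigma(Z)-\sigma(Z'))^2\le\tfrac12\,\mathbb E(Z-Z')^2. \tag{6}$$
Next write $Z=\varrho\cos\varphi$ and $Z'=\varrho\cos(\varphi-\vartheta)$, with $\varphi$ uniform and independent of $\varrho$. Given $\varrho$, the events $Z>b$ and $Z'>b$ are arcs that differ by a rotation through $\vartheta$. So each threshold $b$ separates $Z$ from $Z'$ with probability at most $\vartheta/\pi$. As $\sigma'$ is a distribution function, averaging over $b$ gives
$$\mathbb E(\sigma'(Z)-\sigma'(Z'))^2\le\mathbb E|\sigma'(Z)-\sigma'(Z')|\le\frac\vartheta\pi\le\sin\frac\vartheta2=\sqrt{\frac{1-\cos\vartheta}2}. \tag{7}$$

**Step 3. A barrier that respects zero padding.** Call $f:J\to[0,\infty)$ *bell-shaped* if it is even and nonincreasing in $|j|$, and extend it by zero. Sums and products preserve this property. So does $S$, because $(Sf)_j-(Sf)_{j+1}=f_{j-r}-f_{j+r+1}\ge0$ for $j\ge0$.

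The moments $\mathbb E\sigma(Z)$ and $\mathbb E\sigma(Z)^2$ are nondecreasing in $q$ by convexity, and $\mathbb E\sigma'(Z)^2$ is nondecreasing by (5). By induction in (3), every $K_l^\circ$ and $T_l^\circ$ is bell-shaped.

Fix $\theta\ge0$. Put $M=M(\theta)\ge1$ and $\phi_j=\cosh(\theta\max(j,0))$. We claim that every bell-shaped $f$ satisfies
$$S(f\phi)\le M\phi\,Sf,\qquad S(f\sqrt\phi)\le\sqrt{M\phi}\;Sf. \tag{8}$$
The sequences $f_i$ and $\cosh\theta i$ are oppositely ordered. For $j\ge0$, Chebyshev's sum inequality gives
$$S(f\phi)_j\le(Sf)_j\,\frac1k\sum_{|o|\le r}\cosh\theta(j+o)=M\phi_j(Sf)_j.$$
For $j\le-r$, we have $\phi=1$ on the whole window. For $-r<j<0$, put $t=j+r$. The window contains $[-t,t]$, and $\phi=1$ on the rest of it. The same inequality on $[-t,t]$ gives
$$S(f\phi)_j-(Sf)_j\le\sum_{|i|\le t}f_i(\cosh\theta i-1)\le(M-1)(Sf)_j.$$
This proves the first part of (8). The second follows by Cauchy–Schwarz.

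**Step 4. Induction over the nodes.** Let $\psi_d=4e^{-\theta R}M^d\phi$. We show that
$$\Delta K_l\le\psi_{d(l)}K_l^\circ,\qquad\Delta T_l\le(d(l)+1)\sqrt{2\psi_{d(l)}}\;T_l^\circ. \tag{9}$$
For $l=-1$, both relative differences equal $2$ at $j=R$ and vanish elsewhere. Since $\psi_0\ge2$ at $j=R$, (9) holds.

Let $l\ge0$ and consider any $s$ with $w_{ls}>0$. The induction hypothesis and (8) give
$$\Delta Q_s\le\psi_{d(l)}Q_s^\circ,\qquad S\Delta T_s\le d(l)\sqrt{2\psi_{d(l)}}\;ST_s^\circ.$$
The terms with $e\ne e'$ in (3) depend only on variances, so they cancel in $\Delta K_l$. They are nonnegative in $K_l^\circ$. By (6) and then (5),
$$\Delta K_l\le\frac12\sum_sw_{ls}\Delta Q_s\le\psi_{d(l)}\sum_sw_{ls}\frac{Q_s^\circ}2\le\psi_{d(l)}K_l^\circ.$$
Together with $\Delta K_l\le2K_l^\circ$, this also gives $\Delta K_l\le\sqrt{2\psi_{d(l)}}K_l^\circ$.

By (7) and (5), $\Delta\dot Q_s\le\frac14\sqrt{2\psi_{d(l)}}\le\sqrt{2\psi_{d(l)}}\,\dot Q_s^\circ$. This is trivial where $Q_s^\circ=0$. Therefore
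$$\Delta(\dot Q_s\,ST_s)\le\Delta\dot Q_s\;ST_s^\circ+\dot Q_s^\circ\,S\Delta T_s\le(d(l)+1)\sqrt{2\psi_{d(l)}}\;\dot Q_s^\circ\,ST_s^\circ.$$
Summing these bounds in (3) proves (9).

**Step 5. Conclusion.** We have $\phi_j=1$ for $j\le0$. So (4) and (9) give
$$\lambda_{\rm xor}\le2\sqrt8\,(D+1)\,e^{-\theta R/2}M^{D/2}\lambda_{\max}.$$
Optimizing over $\theta$ proves the eigenvalue bound.

For the stated $N$, stable steps satisfy $\sum_t\eta_t\lambda_{\rm xor}/4\le1/2$. Hence $\prod_t(1-\eta_t\lambda_{\rm xor}/4)\ge1/2$. The law of $\mathbf u(0)$ is symmetric, so $|\langle\mathbf u(0)-\mathbf y,\mathbf y\rangle|\ge4$ with probability at least $1/2$. On this event, Lemma 1 gives $|\langle\mathbf u(N)-\mathbf y,\mathbf y\rangle|\ge2-o_{\mathbb P}(1)$. Thus $F\ge1/8-o_{\mathbb P}(1)$. ∎

## D Proofs of Results in Sec. 4

### D.1 Proof of Theorem 2

For the chain, $w_{l,l-1}=1$ and the terms with $e\ne e'$ in (3) vanish.

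**Step 1. Variances and the largest eigenvalue.** For $s\ge0$, let $v_s=2^{-s}S^{s+1}\mathbf 1$. It is bell-shaped, and it is nondecreasing in $s$ because $S\mathbf 1\ge2$.

Every pixel lies in an interval of five pixels. On that interval, $S$ dominates the tridiagonal matrix of ones. This matrix has eigenvalue $1+\sqrt3$, with an eigenvector whose entries lie in $[1/2,1]$. Hence $v_s\ge((1+\sqrt3)/2)^{s+1}\ge(4/3)^s$.

Fix an image, evaluate all kernels on the diagonal, and write $q_s=Q_s(X,X)$. We have $(\log2)^2\le K_0\le C$, and $K_{s+1}\ge q_s/2$ by (5). Thus $q_s\ge cv_s$. The bound $\sigma(z)\le\max(z,0)+\log2$ then gives $K_{s+1}\le(1+C(3/4)^{s/2})\,q_s/2$. The errors are summable, so
$$cv_s\le q_s\le Cv_s. \tag{10}$$
By (5), $T_l\le K_l+\frac12ST_{l-1}$ and $\frac12SK_{l-1}\le K_l$. Induction gives $T_l\le(l+2)K_l$. With $V=v_{D-2,0}$, we obtain
$$\lambda_{\max}\le\operatorname{tr}\Theta\le CnpD^2V. \tag{11}$$

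**Step 2. Transport of the gap.** We have $|\sigma'(z)-\mathbf 1_{z>0}|\le e^{-|z|}$. So for variances $q,q'$ and correlation $\rho$,
$$\Big|\mathbb E[\sigma'(Z)\sigma'(Z')]-\frac14-\frac{\arcsin\rho}{2\pi}\Big|\le C\big(q^{-1/2}+q'^{-1/2}\big). \tag{12}$$
By Price's identity, the expectation is also at least $1/4$ when $\rho\ge0$.

Fix two images and take $j_*$ from Lemma 2. Choose $\gamma=c\delta^2/D^2$ with $c$ so small that $g(K_{0,j_*})\ge\gamma$. Let $\pi_s=2^{-s}S^{s+1}\mathbf 1_{\{j_*\}}\le v_s$.

At node $s$ and pixel $j$, any $0\le x\le\gamma v_{s,j}$ corresponds to a correlation at least $1-C\gamma\ge0$, by (10). For such $x$,
$$2\,\mathbb E_x[\sigma'(Z)\sigma'(Z')]\ge\beta_s:=\max\Big\{\frac12,\;1-C\big(\sqrt\gamma+(3/4)^{s/2}\big)\Big\}.$$
We start from $g(Q_0)\ge\gamma\pi_0$. Lemma 3 and the inequality $g(Q_{s+1})\ge S\,g(K_{s+1})$ give inductively
$$g(Q_s)\ge\gamma\,\pi_s\prod_{t<s}\beta_t.$$
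For $s\le D$ the product is at least $c$, because $\max(1/2,1-x)\ge e^{-2x}$ and $D\sqrt\gamma\le C$.

Let $\rho$ be the correlation of the two images under $Q_{D-2,0}$. It is nonnegative because $\sigma>0$. By (10), the bound $S^{D-1}\mathbf 1\le k^{D-1}$ and Lemma 4,
$$1-\rho\ge c\gamma\,\frac{\pi_{D-2,0}}{v_{D-2,0}}\ge\omega^2,\qquad\omega:=c\,\delta D^{-2}e^{-\Lambda(D)}.$$

**Step 3. The least eigenvalue.** Let $P$ be the correlation matrix of $Q_{D-2,0}$ on the dataset. For $i\ge i_0=\lceil\omega^{-2}\log(2n)\rceil$, Gershgorin's theorem gives $P^{\odot i}\succeq\frac12\mathrm{Id}$.

The Taylor coefficients of $\arcsin$ are nonnegative, and those of degree at least $i_0$ add up to at least $c/\sqrt{i_0}$. With (10) and (12), this gives
$$\lambda_{\min}(\dot Q_{D-2,0})\ge\frac{c\,\omega}{\sqrt{\log(2n)}}-Cn(3/4)^{D/2}.$$
We have $\Lambda(D)\le CD/C_0^2$ by (2), and $n/\delta\le e^{D/C_0}$. So for large $C_0$, the second term is at most half of the first.

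Finally, $\Theta\succeq\dot Q_{D-2,0}\odot Q_{D-2,0}$, and the diagonal of $Q_{D-2,0}$ is at least $cV$. The Schur product theorem gives $\lambda_{\min}\ge cV\omega/\sqrt{\log(2n)}$. Combining this with (11) and $p\le D$ proves the theorem. ∎

### D.2 Proof of Theorem 3(1)

**Step 1. The cell.** The cell is a sequence of *stages*. The first node of a stage is a convolution of the last node of the previous stage, or of the input in stage one. Each further node receives skip connections from the two preceding nodes of its stage, or from the only one available.

The nodes of a stage are thus $1,1,2,3,5,\dots,A$ times its first node. We call the Fibonacci number $A$ its *gain*. The stage has $O(\log(2A))$ nodes, and the squares of its multipliers add up to a number $B(A)\in[A^2,2A^2]$.

We use $L+1$ stages, with gains $A_1=\dots=A_{L-1}=A$ and $A_L=A_{L+1}=A_*\ge A$. Below we choose $A=O(1)$, $L=O(p+\log(2/\delta))$ and $A_*=O(n)$. This gives the stated number of nodes.

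Let $K^t,T^t$ be the kernels of the first node of stage $t$, and let $Q^t=A_t^2SK^t$. By (3), $K^{t+1}=\mathbb E[\sigma(Z)\sigma(Z')]$ under $Q^t$, and
$$T^{t+1}=K^{t+1}+A_t^2\,\dot Q^t\,ST^t,\qquad\Theta=\sum_tB(A_t)\sum_jT_j^t.$$
For the sigmoid, $\mathbb E\sigma(Z)^2=\frac12-\mathbb E\sigma'(Z)\in[\frac14,\frac12]$. So the variances of $Q^t$ lie in $[A_t^2/4,\,kA_t^2/2]$.

**Step 2. The gap spreads at constant speed.** Take $q,q'\in[A^2/4,kA^2/2]$ and an admissible $x\le1$. Under $\mathbb E_x$, write $Z'=\beta Z+\xi$ with $\xi$ independent of $Z$. Then $|\beta|\le C$ and $\operatorname{Var}\xi\le2x\sqrt{q'/q}\le C$. The event $|Z|,|\xi|\le1$ has probability at least $c/A$. Hence
$$\mathbb E_x[\sigma'(Z)\sigma'(Z')]\ge c_1/A, \tag{13}$$
where $c_1$ does not depend on $A$. Fix a gain $A\ge2/c_1$.

For two distinct images, put $G_j^t=\min\{1,A^2g(K_j^t)\}$. For $t<L$, Lemma 3 and (13) give
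$$G_j^{t+1}\ge\min\Big\{1,\;2\max_{i\in\mathcal N_j}G_i^t\Big\}.$$
By Lemma 2, some $L=O(p+\log(2/\delta))$ gives $G^L_j=1$ for all pixels and all pairs.

Consequently $g(Q_j^L)\ge cA_*^2$. Covariances are nonnegative, so each $2\times2$ covariance matrix of $Q_j^L$ has determinant at least $cA_*^4$. Its Gaussian density is therefore at most $C/A_*^2$. Since $\int\sigma'=1$, the off-diagonal entries of $\dot Q_j^L$ are at most $C/A_*^2$. The diagonal entries lie between $c/A_*$ and $C/A_*$.

**Step 3. Diagonal entries are comparable.** Let $Z\sim\mathcal N(0,q)$ and let $f$ be $\sigma'$ or $\sigma'^2$. Then $\mathbb Ef(Z)$ decreases in $q$, while $\sqrt q\,\mathbb Ef(Z)$ increases. So $\log\mathbb Ef(Z)$ is $\frac12$-Lipschitz in $\log q$. The same holds for $\mathbb E\sigma(Z)^2=\frac12-\mathbb E\sigma'(Z)$, because $\mathbb E\sigma'(Z)\le\frac14$.

For two images, let $\ell_t=\max_j|\log(K_j^t(X,X)/K_j^t(X',X'))|$. Define $\ell_t'$ in the same way from $T^t$. Both are at most $C$ for $t=1$, and
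$$\ell_{t+1}\le\ell_t/2,\qquad\ell'_{t+1}\le\ell'_t+\ell_t/2.$$
Thus $\ell_t'\le C$ for every $t$.

**Step 4. The last stage dominates.** Fix one image $X$ and put $\tau_t=\sum_jT_j^t(X,X)\ge p/4$. By (13) with $x=0$, we have $\tau_{t+1}\ge2\tau_t$ for $t<L$. By Step 3, the first $L$ stages therefore contribute to $\Theta$ a positive semidefinite matrix of trace at most $CnA_*^2\tau_L$.

By Steps 2 and 3, the diagonal entries of $\sum_jT_j^{L+1}$ lie between $cA_*\tau_L$ and $CA_*\tau_L$. Its other entries have absolute value at most $C\tau_L$. Choose the least gain $A_*\ge C'n$, with $C'$ large. By Gershgorin's theorem, all eigenvalues of $\Theta$ then lie between $cA_*^3\tau_L$ and $CA_*^3\tau_L$. ∎

### D.3 Proof of Theorem 3(2)

We use the notation of Appendix C, Step 1.

**Step 1. A contraction.** Here $w_{ls}=b_{sl}^2$. Put $\beta_l=\sum_sb_{sl}$, so that $\sum_sw_{ls}\le\beta_l\le h$. Since $\mathbb E\sigma(Z)=1/2$, (3) gives $\beta_l^2/4\le K_l^\circ\le h^2$. Since $\int\sigma'^2=1/6$, we have $\dot Q_l^\circ\le1/(6\sqrt{2\pi Q_l^\circ})$. Therefore
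$$\dot Q^\circ_{l,j}\,|\mathcal N_j|\sum_sw_{ls}\le\gamma:=\frac{\sqrt k}{3\sqrt{2\pi}}<1.$$
This is trivial when $\beta_l=0$.

For an array $f=(f_{s,j})$, define $(\mathcal Lf)_l=\dot Q_l^\circ\sum_sw_{ls}Sf_s$ for $l\ge0$, and $(\mathcal Lf)_{-1}=0$. The operator $\mathcal L$ has norm at most $\gamma$ in the maximum norm. It has norm at most $\sqrt\gamma$ in the weighted norm
$$\|f\|_*=\max_{s,j}|f_{s,j}|\,\gamma^{-(R-j)/(2r)}.$$

**Step 2. Three applications.** Define the nonnegative arrays $t=\dot Q^\circ\,ST^\circ$, $v=\dot Q^\circ\Delta Q$ and $z=\dot Q^\circ\,S\Delta T$.

First, $t=\dot Q^\circ Q^\circ+\mathcal Lt$ and $\dot Q^\circ Q^\circ\le Ch$. So $t\le Ch$, and (3) gives $ST^\circ\le Ch^2$.

Next, Price's identity and Cauchy–Schwarz give $\Delta K_l\le\sum_sw_{ls}v_s$. Hence $v_l\le(\mathcal Lv)_l$ for $l\ge0$. The row $v_{-1}=z_{-1}$ is bounded and vanishes for $j<R-r$. So $\|v\|_*\le C$.

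Finally, the same argument and $|\sigma''|\le\sigma'$ give $\Delta\dot Q\le v$. Thus
$$\Delta T_l\le\sum_sw_{ls}\big(Ch^2v_s+z_s\big).$$
It follows that $z_l\le(\mathcal L(Ch^2v+z))_l$ for $l\ge0$, and so $\|z\|_*\le Ch^2$.

For $j\le0$, we conclude that $\Delta T_{l,j}\le Ch^3\gamma^{R/(2r)}$. By (4), $\lambda_{\rm xor}\le Cph^4\gamma^{R/(2r)}$, while node $0$ alone gives $\lambda_{\max}\ge p/4$. ∎

## E Proofs of Auxiliary Lemmas

### E.1 Proof of Lemma 1

**Step 1. The limit.** We use the master theorem of [15, Theorem 7.2] in the following form. Consider a fixed computation on vectors in $\mathbb R^m$. It starts from Gaussian vectors with i.i.d. coordinates, applies polynomially bounded coordinatewise maps, and multiplies by independent matrices with i.i.d. $\mathcal N(0,1/m)$ entries. It then backpropagates from independent centered Gaussian readout vectors that are used nowhere else.

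The theorem says that coordinate averages of polynomially bounded functions of these vectors converge almost surely to Gaussian expectations. Products with the same matrix become jointly centered Gaussian, with covariances equal to the limiting normalized inner products of the multiplied vectors. Products with different matrices become independent of each other and of the initial vectors. A matrix and its transpose count as different.

We treat the $k$ blocks of each $W_e$ as separate matrices. The pre-activations of convolutions of the input serve as initial vectors. The forward pass gives $K_{l,j}$ in (3) as the limiting inner product of the $j$-th columns of node $l$. With $Z_e=W_e\Phi(X^{(s(e))})$, the backward pass is
$$V_l=U_l+\frac1{\sqrt m}\sum_{e:s(e)=l}\Phi^*(W_e^\top H_e),\qquad B_e=\sum_lA_{le}V_l,\qquad H_e=\sigma'(Z_e)\odot B_e.$$
The gradients are $\partial u/\partial U_l=X^{(l)}$ and $\partial u/\partial W_e=m^{-1/2}H_e\Phi(X^{(s(e))})^\top$.

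By backward induction, the columns $V_{l,j}$ with different $(l,j)$ are uncorrelated in the limit. Their covariances across two images satisfy
$$\Gamma_s=\mathbf 1_{s\ge0}+S\Big(\dot Q_s\sum_lw_{ls}\Gamma_l\Big).$$
We let this formula define $\Gamma_{-1}$ as well. The limiting Gram matrix is then $\sum_{s\ge-1}\sum_jK_{s,j}\Gamma_{s,j}$. The recursion for $\Gamma$ is the adjoint of the recursion for $T$, so this sum equals $\Theta$.

**Step 2. Stability of the gradients.** All bounds below hold in probability. At initialization, $\|W_e\|_{\rm op}=O(\sqrt m)$ and $\|X^{(l)}\|_F=O(1)$. By the master theorem, the fourth powers of the entries of $B_e$ add up to $O(m)$. So $\|B_e\|_F=O(\sqrt m)$, and every entry of $B_e$ is $O(m^{1/4})$.

Move the parameters within a ball of fixed radius, and measure changes in Frobenius norm. By forward induction, each $Z_e$ changes by $O(1)$ and each node by $O(m^{-1/2})$. Since $\sigma'$ and $\sigma''$ are bounded, backward induction shows that $V_l$, $B_e$ and $H_e$ change by $O(m^{1/4})$. So the gradient of $u$ changes by $O(m^{-1/4})$, uniformly in the ball.

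**Step 3. Training.** While the iterates stay in the ball, each step multiplies the residual by $\mathrm{Id}-\eta_t(\Theta+o(1))/n$, with a uniform error term. The initial residual is bounded in probability, and $\sum\eta_t$ is bounded. So all residuals and the total parameter movement have bounds that do not depend on the radius. For a large enough radius, the iterates therefore stay in the ball with probability arbitrarily close to one. The discrete Grönwall inequality gives the claim. ∎

### E.2 Proof of Lemma 2

At some pixel, the two patches $a,a'$ satisfy $\|a-a'\|^2\ge\delta^2/p$. Both have norm at most one. For a standard Gaussian vector $w$, let $f_a=\sigma(\langle w,a\rangle)$ and $\hat f_a=f_a/\|f_a\|_{L^2}$. Both $\mathbb Ef_a$ and $\|f_a\|_{L^2}$ lie between positive constants. So the gap is at least $c\|\hat f_a-\hat f_{a'}\|_{L^2}^2$.

By Bessel's inequality, $\Psi(a)=\mathbb E[w\hat f_a]/\mathbb E\hat f_a$ satisfies $\|\Psi(a)-\Psi(a')\|\le C\|\hat f_a-\hat f_{a'}\|_{L^2}$. Moreover,
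$$\Psi(a)=\zeta(\|a\|)\frac a{\|a\|},\qquad\zeta(x)=\frac{\mathbb E[G\sigma(xG)]}{\mathbb E\sigma(xG)},\qquad G\sim\mathcal N(0,1),$$
with $\Psi(0)=0$.

For the sigmoid, $\zeta'(x)=2\,\mathbb E[G^2\sigma'(xG)]>0$. For softplus, $\zeta(x)=x/(2\,\mathbb E\sigma(xG))$, and $\zeta'>0$ because $\sigma(z)>z\sigma'(z)$. In both cases $\zeta(0)=0$ and $\zeta'\ge c$ on $[0,1]$. If $\varphi$ is the angle between $a$ and $a'$, then
$$\|\Psi(a)-\Psi(a')\|^2=\big(\zeta(\|a\|)-\zeta(\|a'\|)\big)^2+2\zeta(\|a\|)\zeta(\|a'\|)(1-\cos\varphi)\ge c^2\|a-a'\|^2.$$
Combining the three bounds proves the lemma. ∎

### E.3 Proof of Lemma 3

By Cauchy–Schwarz, $\sqrt{\mathbb E\sigma(Z)^2\,\mathbb E\sigma(Z')^2}\ge\mathbb E_0[\sigma(Z)\sigma(Z')]$. Subtract $\mathbb E[\sigma(Z)\sigma(Z')]$ and apply Price's identity. The integrand is positive, so the integral can be restricted to $[0,g_0]$. ∎

### E.4 Proof of Lemma 4

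Put $L=D-1$, and assume by symmetry that $0\le j\le R$. The left side is the probability that an $L$-step walk from $0$, with uniform increments in $\{-r,\dots,r\}$, stays in $J$ and ends at $j$.

**Step 1. The endpoint.** Tilt the increments by $e^{\theta o}$ so that their mean is $j/L$. Since $j/L\le r/2$, we have $0\le\theta\le C$. The tilted law $f$ of the endpoint is log-concave, being a convolution of log-concave sequences. It has mean $j$ and at most $kL$ atoms. Jensen's inequality for the piecewise linear interpolation of $\log f$ gives
$$\log f(j)\ge\sum_if(i)\log f(i)\ge-\log(kL).$$
So the original walk ends at $j$ with probability
$$e^{-\theta j}M(\theta)^Lf(j)\ge\frac{e^{-\theta R}M(\theta)^D}{M(\theta)\,kL}\ge\frac cD\,e^{-2\Lambda(D)}.$$

**Step 2. Confinement.** Condition on this endpoint and subtract $j/L$ from each increment. Given the multiset of increments, every cyclic block is a sample without replacement from a centered population of range at most $2r$. By Hoeffding's inequality for such samples [19], a block sum exceeds $R$ in absolute value with probability at most $2e^{-R^2/(2r^2L)}$. There are at most $L^2$ blocks. For large $C_0$, all block sums therefore lie in $[-R,R]$ with conditional probability at least $1/2$.

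Following the cyclic-shift argument of [20], rotate such a sequence to start just after a maximum of its centered partial sums. The new centered partial sums lie in $[-R,0]$. So the rotated walk stays in $[-R,j]\subseteq J$. All sequences of increments are equally likely, and the rotation map is at most $L$-to-one. Hence the conditional probability of staying in $J$ is at least $1/(2L)$. Together with Step 1, this proves the lemma. ∎
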